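# Upper Bounds of Quasi-Polynomial Size for Multistage Stochastic Programs with Independent Data and Convex Marginal Return Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider multistage convex stochastic programs with a fixed polytope of feasible plans and a cost that depends on independent, finitely supported random vectors. Suppose the cost is non-increasing in these data and has convex marginal return functions. We show that decision rules of logarithmic degree then bound the optimal expected cost from above, with an error of at most any fixed fraction of the expected savings due to the data, plus a small additive term. For linear programming costs, a bound and a policy meeting it are found with high probability from one sampled linear program of quasi-polynomial size. The number of stages and the state dimension are unrestricted.

For dynamic vehicle allocation with independent blocks of demand and costless moves, this gives a randomized quasi-polynomial approximation scheme when the fleet is divisible, and the ratio $1-1/e-\varepsilon$ when it is not. If loads may be announced one period ahead, the constant $1-1/e$ is best possible unless NP has randomized quasi-polynomial algorithms.

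**Keywords:** Upper Bound, Multistage Stochastic Programming, Decision Rules, Vehicle Allocation

## 1 Introduction

Bounding the optimal expected cost of a multistage stochastic program is harder than bounding a single expectation, because the decisions form a policy on an exponentially large scenario tree. For a single expectation, Donohue and Birge [7] showed that two function evaluations give an upper bound if the function is convex, is non-increasing, and has convex marginal return functions. Their motivating application was vehicle allocation. That problem is dynamic, since a vehicle dispatched today determines which loads can be carried tomorrow. The question is whether their property can give accurate bounds over a long horizon.

General methods face exponential growth in one of two parameters. Sampled scenario trees give approximation schemes for a fixed number of stages, but their size is exponential in that number (Shapiro and Nemirovski [15], Swamy and Shmoys [16]). Lan's bounds for stochastic dual dynamic programming [12] are exponential in the state dimension. Zhang and Jaillet [17] and Cetin, Chen, Goldberg and Zhang [4] avoid both by running first-order methods along the observed path. Their errors are additive and rely on bounds for the effect of each stage's decision, whereas the value of a vehicle can grow with the remaining horizon. Bampou and Kuhn [1] developed bounds from polynomial decision rules, and Bodur and Luedtke [3] used decision rules to reduce multistage programs to two stages.

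For dynamic vehicle allocation itself, Frantzeskakis and Powell [10] and Cheung and Powell [6] developed approximations of the recourse function. Banerjee, Freund and Lykouris [2] and Elmachtoub and Shi [8] proved guarantees for static policies in stationary queueing models.

In this paper, we treat programs with $N$ decision variables, a fixed feasible polytope, and independent, finitely supported random vectors. For non-increasing costs with convex marginal return functions, we show that rules of degree $O(\varepsilon^{-1}\log(N/\delta))$ lose at most a fraction $\varepsilon$ of the expected savings, plus $O(\delta)$ times the scale of the cost. A second version covers every jointly convex cost, and compares the bound with the program whose random deviations are enlarged by the factor $1/(1-\varepsilon)$. To our knowledge, no quasi-polynomial approximation scheme was known for dynamic vehicle allocation with arbitrary horizon and network, even with a divisible fleet, independent demands and costless moves.

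The idea is to let an optimal policy act on data of which a random fraction $\varepsilon$ has been resampled. The two-evaluation bound of [7] shows that this costs little, and averaging over the resampling makes the policy nearly of low degree. The passage from noise to low degree is taken from learning theory [11, 14], where Cheraghchi, Klivans, Kothari and Lee [5] applied it to submodular functions. Here it is applied to the policy, which may change greatly under noise although its cost does not.

## 2 Development of the Multistage Upper Bound

Let $\xi=(\xi_1,\dots,\xi_n)$ consist of independent random vectors, called *blocks*. Coordinates within a block may be dependent. Each block has finitely many values, and $s$ denotes the sum of these numbers of values. Block $i$ is observed at the start of stage $\tau_i\in\{1,\dots,T\}$.

A plan $x=(x_1,\dots,x_T)$ must lie in a polytope $P\subset\mathbb R^N$, of dimension $m\ge1$, which does not depend on $\xi$. A *policy* is a map $\xi\mapsto x(\xi)\in P$ in which $x_t$ depends only on the blocks with $\tau_i\le t$. The cost $f(x,\xi)$ is continuous and convex in $x$. The quantity to be bounded is

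$$z^*\equiv\min\{E[f(x(\xi),\xi)]: x(\cdot)\text{ a policy}\}.$$

To fix the scale, let $w_1,\dots,w_n$ be nonnegative functions such that

$$2|f(x,\xi)|\le W(\xi)\equiv\sum_{i=1}^n w_i(\xi_i)\tag{1}$$

for all $x\in P$ and all realizations $\xi$. Write $\bar W\equiv E[W]$, and assume $\bar W>0$. A constant $W$ is always possible. The general form is useful when large costs are rare.

**Definition** ([7]): A function has *convex marginal return functions* if its increment in any one coordinate is non-decreasing in every other coordinate.

Fix $\varepsilon,\delta\in(0,1/2]$ and let $\rho\equiv1-\varepsilon$. We consider two cases, each with a comparison value $z_\varepsilon$.

**Case A.** The blocks are nonnegative. For each $x$, the function $f(x,\cdot)$ is non-increasing on the nonnegative orthant and has convex marginal return functions there. For an optimal policy $x^*$, let

$$\Gamma\equiv E[f(x^*(\xi),0)-f(x^*(\xi),\xi)],\qquad z_\varepsilon\equiv z^*+\varepsilon\Gamma.$$

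Thus $\Gamma$ is the expected savings due to the random data. In vehicle allocation it is the expected revenue.

**Case B.** The function $f$ is defined for all real $\xi$ and is jointly convex in $(x,\xi)$. With $\mu\equiv E[\xi]$, let

$$z(\theta)\equiv\min\{E[f(x(\xi),\mu+\theta(\xi-\mu))]:x(\cdot)\text{ a policy}\},\qquad z_\varepsilon\equiv z(1/\rho).$$

First we smooth a policy. Let $K\subseteq\{1,\dots,n\}$ contain each index independently with probability $\rho$, independently of $\xi$. Let $\xi'$ agree with $\xi$ on the blocks in $K$, and let its other blocks be drawn afresh. Then $\xi'$ has the distribution of $\xi$ and is independent of $K$. For a policy $x$, define

$$\tilde x(\xi)\equiv E[x(\xi')\mid\xi].$$

This lies in $P$ by convexity, and $\tilde x_t$ depends only on blocks observed by stage $t$. Hence $\tilde x$ is a policy.

**Lemma 2.1** *In either case, there is a policy $x$ such that $E[f(\tilde x(\xi),\xi)]\le z_\varepsilon$.*

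**Proof:** Consider Case A. For a realization $\zeta$, let $\zeta^K$ be $\zeta$ with the blocks outside $K$ set to zero. Fix $y\in P$, and write $\phi(K)=f(y,\zeta^K)$ and $[i]=\{1,\dots,i\}$. Applying the definition one coordinate at a time shows that the increment of $\phi$ from adding a block is non-decreasing in the set of blocks already present. Therefore

$$\phi(K)-\phi(\emptyset)=\sum_{i\in K}\big(\phi(K\cap[i])-\phi(K\cap[i-1])\big)\le\sum_{i\in K}\big(\phi([i])-\phi([i-1])\big).$$

Taking the expectation over $K$ gives the two-evaluation bound of [7] in the form

$$E[f(y,\zeta^K)]\le\rho f(y,\zeta)+\varepsilon f(y,0).\tag{2}$$

Now take $x=x^*$. Since $\xi\ge(\xi')^K$,

$$\begin{aligned}
E[f(\tilde x(\xi),\xi)]&\le E[f(x(\xi'),\xi)], &&\text{by Jensen's inequality,}\\
&\le E[f(x(\xi'),(\xi')^K)], &&\text{since $f$ is non-increasing,}\\
&\le \rho E[f(x(\xi'),\xi')]+\varepsilon E[f(x(\xi'),0)], &&\text{by (2), given $\xi'$,}\\
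&=z^*+\varepsilon\Gamma.
\end{aligned}$$

In Case B, let $x$ attain $z(1/\rho)$. We have $E[\mu+(\xi'-\mu)/\rho\mid\xi]=\xi$. Jensen's inequality in both arguments gives

$$E[f(\tilde x(\xi),\xi)]\le E[f(x(\xi'),\mu+(\xi'-\mu)/\rho)]=z(1/\rho).\qquad\square$$

Note that in Case B the function $z(\theta)$ is convex, being a partial minimum of a jointly convex function. The lemma with $\varepsilon=1/2$ gives $z(2)\ge z(1)=z^*$. Hence $z_\varepsilon\le z^*+2\varepsilon(z(2)-z^*)$, so the loss is a small fraction of the cost of doubling all deviations from the mean.

Next we recall the Hoeffding decomposition [14, Chapter 8]. Let $E_i$ average over block $i$. For a function $\phi$ of $\xi$ and a set $S$ of blocks, let

$$\phi_S\equiv\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\,\phi.$$

The functions $\phi_S$ are orthogonal and sum to $\phi$. Each depends only on $\xi_S=(\xi_i)_{i\in S}$, and it vanishes if $\phi$ does not depend on some block in $S$. If $\phi$ is bounded by $R$ in some norm, then $\phi_S$ is bounded by $2^{|S|}R$. Smoothing is the operator $\prod_i(E_i+\rho(1-E_i))$, so

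$$\tilde\phi=\sum_S\rho^{|S|}\phi_S.\tag{3}$$

The following estimate for the tail of (3) holds even given a rare value of one block.

**Lemma 2.2** *Let $\phi$ be real with $|\phi|\le R$, and let $\Delta=\sum_{|S|>d}\rho^{|S|}\phi_S$. Then $E[\,|\Delta|\mid\xi_i]\le3R\rho^{d+1}$ for every $i$.*

**Proof:** Fix the value of $\xi_i$. Regard $\phi^0=E_i\phi$ and $\phi^1=\phi-E_i\phi$ as functions of the other blocks. They are bounded by $R$ and $2R$. With $S$ ranging over sets that omit $i$,

$$\Delta=\sum_{|S|>d}\rho^{|S|}\phi^0_S+\sum_{|S|\ge d}\rho^{|S|+1}\phi^1_S.$$

By orthogonality, the two sums have $L^2$ norms at most $R\rho^{d+1}$ and $2R\rho^{d+1}$. $\square$

A truncated policy may leave $P$, and correcting it stage by stage could amplify the error. We avoid this by measuring errors in a norm fitted to $P$.

Choose an $m$-dimensional simplex in $P$ whose barycentric coordinates $\beta_0,\dots,\beta_m$ satisfy $|\beta_j|\le2$ on $P$. Following Lenstra [13], such a simplex is found in polynomial time for rational $P$. One starts with affinely independent vertices of $P$ and replaces the $j$th whenever some vertex has $|\beta_j|>2$. Each replacement more than doubles the volume.

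Let $x^\circ$ be the centroid of the simplex, and let $L$ be the linear span of $P-x^\circ$. For $u\in L$, define the linear functions $\lambda_j(u)=(m+1)\beta_j(x^\circ+u)-1$ and the norm $\|u\|=\max_j|\lambda_j(u)|$. With $R\equiv3(N+1)$,

$$\|u\|\le1\ \Rightarrow\ x^\circ+u\in P,\qquad\text{and}\qquad x\in P\ \Rightarrow\ \|x-x^\circ\|\le R.\tag{4}$$

**Definition:** A *rule of degree $d$* is a function

$$p(\xi)=x^\circ+\sum_{|S|\le d}a_S(\xi_S),$$

where each $a_S(\xi_S)$ lies in $L$, has norm at most $B\equiv2^dR$, and has stage-$t$ part zero whenever $t<\tau_i$ for some $i\in S$.

A rule is specified by at most $M\equiv(s+1)^d$ vectors, subject to linear constraints. For $y\in x^\circ+L$, let

$$F(y,\xi)\equiv\min_{x\in P}\Big\{f(x,\xi)+\frac{W(\xi)}{\delta}\|y-x\|\Big\}.\tag{5}$$

The bound is the value of the two-stage convex program

$$\mathbf U_d\equiv\delta\bar W+\min\{E[F(p(\xi),\xi)]:p\text{ a rule of degree }d\}.$$

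Each rule $p$ gives a policy $x^p$ as follows. Let $q(\xi)=(1-\delta)p(\xi)+\delta x^\circ$. At stage $t$, take the decision $q_t$ if $(q_1,\dots,q_t)$ can be extended to a point of $P$. At the first stage $t$ where it cannot, choose the lexicographically least point of $P$ extending $(q_1,\dots,q_{t-1})$, and follow that point to the end. This procedure uses only observed blocks, always produces a point of $P$, and produces $q(\xi)$ whenever $q(\xi)\in P$.

**Theorem 2.1** *Every rule $p$ satisfies*

$$E[f(x^p(\xi),\xi)]\le E[F(p(\xi),\xi)]+\delta\bar W,\tag{6}$$

*so $z^*\le\mathbf U_d$ for every $d$. In Case A or Case B, if $d\ge(2/\varepsilon)\ln(R/\delta)$, then*

$$z^*\le\mathbf U_d\le z_\varepsilon+2\delta\bar W.\tag{7}$$

**Proof:** Fix $\xi$, let $x$ attain the minimum in (5) for $y=p(\xi)$, and let $u=y-x$. By (1), the costs of any two points of $P$ differ by at most $W(\xi)$. If $\|u\|>\delta$, then

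$$F(y,\xi)\ge f(x,\xi)+W(\xi)\ge f(x^p(\xi),\xi).$$

If $\|u\|\le\delta$, then $x'=x^\circ+(1-\delta)u/\delta$ lies in $P$ by (4), and $q(\xi)=(1-\delta)x+\delta x'\in P$. Hence $x^p(\xi)=q(\xi)$, and convexity gives

$$f(x^p(\xi),\xi)\le f(x,\xi)+\delta W(\xi)\le F(y,\xi)+\delta W(\xi).$$

Taking expectations proves (6).

For (7), let $x$ now be the policy of Lemma 2.1, and set

$$p=x^\circ+\sum_{|S|\le d}\rho^{|S|}(x-x^\circ)_S.$$

By (4) and the properties of the Hoeffding decomposition, $p$ is a rule of degree $d$. By (3), $\lambda_j(\tilde x-p)$ is the tail in Lemma 2.2 for the function $\phi=\lambda_j(x-x^\circ)$. Summing over $j$ gives, for every $i$,

$$E[\,\|\tilde x-p\|\mid\xi_i]\le3(N+1)R\rho^{d+1}\le R^2e^{-\varepsilon d}\le\delta^2.$$

Since $W=\sum_iw_i(\xi_i)$, it follows that $E[W\|\tilde x-p\|]\le\delta^2\bar W$. Using $\tilde x(\xi)$ as a candidate in (5),

$$E[F(p(\xi),\xi)]\le E[f(\tilde x(\xi),\xi)]+\delta\bar W\le z_\varepsilon+\delta\bar W.\qquad\square$$

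Note that the required degree involves neither the probabilities nor any condition number of $P$. The horizon enters only through $\ln N$.

It remains to compute the bound. Call the program *linear, of size $I$*, if the following hold:

- The polytope $P$ is given by rational inequalities, and the blocks and the $w_i$ by rational tables, with total length at most $I$.
- For each realization $\xi$, the function $f(\cdot,\xi)$ is the value of a minimizing linear program, with $x$ on the right-hand side, that can be written down in time polynomial in $I$.

In statements about running time, we take $\varepsilon$ and $\delta$ to be reciprocals of integers.

**Theorem 2.2** *Consider a linear program of size $I$ in this sense, in Case A or Case B. A randomized algorithm with running time $I^{O(\varepsilon^{-1}\log(N/\delta))}$ finds a rule $p$ and a number $\hat{\mathbf U}$ such that, with probability at least $0.99$,*

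$$z^*\le E[f(x^p(\xi),\xi)]\le\hat{\mathbf U}\le z_\varepsilon+4\delta\bar W.$$

*The policy $x^p$ can be executed within the same time bound.*

**Proof:** We use the standard sample average argument [15], with importance sampling. Let $d=\lceil(2/\varepsilon)\ln(R/\delta)\rceil$, and let $Q$ give probability $W(\xi)\Pr(\xi)/\bar W$ to $\xi$. To sample $Q$, choose $i$ with probability $E[w_i]/\bar W$, draw block $i$ with its probabilities weighted by $w_i$, and draw the other blocks as usual.

Let $p_a$ be the rule with coefficients $a$, and put $H(a,\xi)=F(p_a(\xi),\xi)/W(\xi)$ where $W(\xi)>0$. Since $F$ vanishes wherever $W$ does,

$$E[F(p_a(\xi),\xi)]=\bar W\,E_Q[H(a,\xi)].$$

By (1) and (5), $H$ lies between $-1/2$ and $1/2+MB/\delta$, an interval of length at most $2MB/\delta$.

Give $a$ the norm $\max\|a_S(\xi_S)\|$. Then $H$ is Lipschitz in $a$ with constant $M/\delta$. The admissible $a$ form a ball of radius $B$ in a space of dimension at most $MN$. This ball has a $\delta^2/(4M)$-net with at most $(1+8MB/\delta^2)^{MN}$ points.

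Draw $\xi^1,\dots,\xi^J$ independently from $Q$, where

$$J=\Big\lceil 8M^2B^2\delta^{-4}\big(MN\ln(1+8MB/\delta^2)+\ln200\big)\Big\rceil.$$

At a given net point, Hoeffding's inequality shows that the sample mean of $H$ errs by more than $\delta/2$ with probability at most $2\exp(-J\delta^4/(8M^2B^2))$. With probability at least $0.99$, this happens at no net point. Moving to the nearest net point changes $H$ by at most $\delta/4$, so the sample mean is then within $\delta$ of $E_Q[H(a,\xi)]$ for every $a$.

Define

$$\hat{\mathbf U}\equiv2\delta\bar W+\min_a\frac{\bar W}{J}\sum_{j=1}^JH(a,\xi^j),\tag{8}$$

and let $p$ be a minimizing rule. On the event above, (6) shows that the expected cost of $x^p$ is at most $\hat{\mathbf U}$. Also $\hat{\mathbf U}\le\mathbf U_d+2\delta\bar W$, and (7) gives the last inequality of the theorem.

The norm in (5) is polyhedral. Thus (8) is one linear program in $a$ and $J$ copies of the variables of the deterministic problem. Its size is polynomial in $I$, $M$, $B$ and $1/\delta$, and so is $I^{O(d)}$. Executing $x^p$ requires evaluating $p$ and solving polynomially many linear programs over $P$. $\square$

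## 3 Example Problems

In this section, we give three examples. The first is dynamic vehicle allocation. The second is a multistage network whose random link capacities cannot be exceeded. The third shows that the logarithm in the degree is needed.

**Example #1:** Consider a network whose nodes are pairs of a location and a period, with every link leading to a later period. Nodes of period $T+1$ are terminal, and every other node has an outgoing link. An integer number $b_v\ge0$ of vehicles enters at node $v$. The flow $x_\ell$ on link $\ell$ is chosen in the period in which $\ell$ departs. The polytope $P$ consists of the flows $x\ge0$ with

$$\mathrm{out}_v(x)=\mathrm{in}_v(x)+b_v$$

at every nonterminal node.

Block $i$ announces a nonnegative integer number $\xi_{i\ell}$ of loads on each link $\ell$ departing in period $\tau_i$ or later. The demand on $\ell$ is $D_\ell=\sum_i\xi_{i\ell}$. This covers independent link demands, listed joint scenarios for each period, and advance bookings. A move costs $c_\ell\ge0$, whether loaded or empty, and a carried load earns $r_\ell\ge0$. Thus

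$$f(x,\xi)=\sum_\ell c_\ell x_\ell-\sum_\ell r_\ell\min\{x_\ell,D_\ell\}.$$

Each term $-\min\{x_\ell,D_\ell\}$ is a non-increasing convex function of a sum of coordinates of $\xi$, so Case A holds. Let $V=-z^*$ be the optimal expected profit with a divisible fleet. Here $\Gamma$ is the expected revenue of an optimal policy. Let $u_\ell=\max\{x_\ell:x\in P\}$, and let $I$ be the length of the data in binary.

**Theorem 3.1** *With a divisible fleet, each of the following can be found with probability at least $0.99$.*

*(a) In time $I^{O(\varepsilon^{-1}\log(N/\delta))}$, a policy with expected profit at least $V-\varepsilon\Gamma-\delta\sum_\ell(c_\ell+r_\ell)u_\ell$.*

*(b) If $c=0$, in time $I^{O(\varepsilon^{-1}\log(I/\varepsilon))}$, a number $\hat V\ge(1-\varepsilon)V$ and a policy with expected profit at least $\hat V$.*

**Proof:** For (a), apply Theorem 2.2 with the constant $W=2\sum_\ell(c_\ell+r_\ell)u_\ell$ and with $\delta/8$ in place of $\delta$.

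For (b), take $w_i(\xi_i)=2\sum_\ell r_\ell\min\{u_\ell,\xi_{i\ell}\}$, which satisfies (1). A fixed flow with $x_\ell=u_\ell$ earns at least $r_\ell E[\min\{u_\ell,\xi_{i\ell}\}]$. Hence $\bar W\le2nNV$. Also $\Gamma=V$. Theorem 2.2 with parameters $\varepsilon/2$ and $\varepsilon/(16nN)$ has total error at most $\varepsilon V$, and we take $\hat V=-\hat{\mathbf U}$.

In either part, if $\bar W=0$ then every policy is optimal. $\square$

When vehicles are indivisible, standard independent rounding gives a constant ratio. The constant turns out to be exact.

**Theorem 3.2** *Let $c=0$, let the vehicles be indivisible, and fix $\varepsilon>0$. In quasi-polynomial time one can find, with probability at least $0.99$, a randomized policy that earns at least $1-1/e-\varepsilon$ times the optimal expected revenue. Each vehicle can execute it in quasi-polynomial time. Unless NP has randomized quasi-polynomial algorithms, this cannot be done with the ratio $1-1/e+\varepsilon$, even for three periods and independent unit loads announced one period ahead.*

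**Proof:** Let $x$ be the policy of Theorem 3.1(b). Each vehicle at node $v$ independently takes the outgoing link $\ell$ with probability $x_\ell(\xi)/\mathrm{out}_v(x(\xi))$. Given $\xi$, the routes are independent. By induction over the periods, the number $Y$ of vehicles on $\ell$ has mean $x_\ell$.

Suppose $D=D_\ell\ge1$, and let vehicle $k$ use $\ell$ with probability $\pi_k$. Let each vehicle on $\ell$ name one of the $D$ loads at random. The number of distinct loads named is at most $\min\{Y,D\}$. Therefore

$$E[\min\{Y,D\}\mid\xi]\ge D\Big(1-\prod_k\big(1-\tfrac{\pi_k}{D}\big)\Big)\ge D(1-e^{-x_\ell/D})\ge(1-1/e)\min\{x_\ell,D\}.$$

The optimum with indivisible vehicles is at most $V$, so the first claim follows.

For the second claim we use Feige's theorem [9]. Given a family of nonempty subsets of a $g$-element set and an integer $k$, it is NP-hard to distinguish the case in which some $k$ subsets cover all elements from the case in which any $k$ cover at most $(1-1/e+\varepsilon/4)g$.

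Start $k$ vehicles at one depot. In period 1 they may move to nodes representing the subsets. In period 2 they may move from a subset to any of its elements. In period 3 each element has one outgoing link, which has one load of unit revenue with probability $\pi=\varepsilon/(2g)$. These loads are independent and are announced at the start of period 2.

If the subsets chosen in period 1 cover $C$ elements, the expected revenue is at most $\pi C$. If a full cover exists, the optimum is at least the probability of exactly one load, which is at least $g\pi(1-\varepsilon/2)$. In that case a policy with ratio $1-1/e+\varepsilon$ has $E[C]\ge(1-1/e+\varepsilon/2)g$. Since $C\le g$, its first decision covers more than $(1-1/e+\varepsilon/4)g$ elements with probability at least $\varepsilon/4$. Repeated trials therefore distinguish the two cases. $\square$

**Example #2:** Case B includes every cost of the form

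$$f(x,\xi)=c^Tx+\sum_k\Lambda_k\,(A_kx-h_k(\xi))^+,$$

with $\Lambda_k\ge0$ and $h_k$ affine. These are multistage linear programs in which constraints with random right-hand sides may be violated at a price. Linear autoregressive inflows and demands are allowed, with the innovations as blocks.

In networks the violations can be removed. Take a network as in Example #1, but allow flow to be abandoned, so that $P$ is given by $x\ge0$ and $\mathrm{out}_v(x)\le\mathrm{in}_v(x)+b_v$. Each link has a random capacity $C_\ell\ge0$, which is a coordinate of a block observed by the time the link departs. Let $V$ be the maximum of $E[\sum_\ell r_\ell x_\ell]$ over policies with $x_\ell\le C_\ell$ for all $\ell$ and all realizations. Put $\Lambda=\sum_\ell r_\ell$ and $b=\sum_vb_v$.

**Theorem 3.3** *Suppose that $C_\ell\ge\kappa E[C_\ell]$ always, for every $\ell$ and some $\kappa\in(0,1]$. In time $I^{O(\log(N/\delta)/(\kappa\varepsilon))}$ one can find, with probability at least $0.99$, a policy that respects every capacity and has expected revenue at least $(1-\varepsilon)V-\delta\Lambda b$.*

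**Proof:** Let $f(x,\xi)=-\sum_\ell r_\ell x_\ell+\Lambda\sum_\ell(x_\ell-C_\ell)^+$ and $W=2(N+1)\Lambda b$. We may assume $\Lambda b>0$. If $1\le\theta\le1+\kappa\varepsilon$, then

$$E[C_\ell]+\theta(C_\ell-E[C_\ell])\ge C_\ell-(\theta-1)E[C_\ell]\ge(1-\varepsilon)C_\ell.$$

Scaling an optimal policy by $1-\varepsilon$ therefore shows that $z(\theta)\le-(1-\varepsilon)V$. Apply Theorem 2.2 with parameters $\kappa\varepsilon/2$ and $\delta/(8(N+1))$, rounded down if necessary. This gives a policy $x$ with $-E[f]\ge(1-\varepsilon)V-\delta\Lambda b$.

Now define $x'$ period by period. At node $v$, let

$$\varphi_v=\frac{\mathrm{in}_v(x')+b_v}{\mathrm{in}_v(x)+b_v},$$

with $\varphi_v=1$ if the denominator is zero. On each outgoing link set $x'_\ell=\min\{\varphi_vx_\ell,C_\ell\}$. Then $x'$ is a policy that respects the capacities. The shortfall $y=x-x'\ge0$ satisfies

$$\mathrm{out}_v(y)\le\mathrm{in}_v(y)+\sum_{\ell\text{ leaving }v}(x_\ell-C_\ell)^+.$$

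Sum this over all nodes of periods up to $t$. No link enters that set, so each link departing in period $t$ has shortfall at most $\sum_\ell(x_\ell-C_\ell)^+$. Hence $\sum_\ell r_\ell x'_\ell\ge-f(x,\xi)$. $\square$

The capacity distributions in the network example of [7] satisfy the hypothesis with $\kappa=1/2$.

**Example #3:** In Example #1, take a binary tree of depth $h$, with one vehicle at the root, unit revenues and no costs. Each internal node has its own block, observed in its period, which puts one load on one of the two outgoing links with equal probability. Then $N=2^{h+1}-2$ and $z^*=-h$. We claim that for $d\ge1$ and any choice of $W$ and $\delta$,

$$\mathbf U_d\le-\tfrac34h\quad\Rightarrow\quad d\ge\frac{h}{32e^2}.\tag{9}$$

Let $y_k$ denote the flow into leaf $k$. On $P$ the cost is the affine function

$$f(y,\xi)=-\frac h2-\frac12\sum_ky_kZ_k,$$

where each $Z_k$ is a sum of $h$ independent fair signs. Use this formula to extend $f$ to $x^\circ+L$.

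By (4), $x^\circ\pm u\in P$ whenever $\|u\|\le1$. This has two consequences. First, $f(\cdot,\xi)$ is Lipschitz with constant $W(\xi)/2$, so $F\ge f$. Second, $\sum_k|u_k|\le\|u\|$ for all $u\in L$.

Let $p$ attain $\mathbf U_d\le-3h/4$. Since $W\ge2h$, we have $F(y,\xi)\ge-h+(2h/\delta)\,\mathrm{dist}(y,P)$. Hence $E[\mathrm{dist}(p,P)]\le1$, and so $\sum_kE|p_k|\le2$.

Each $p_k$ is a polynomial of degree at most $d$ in fair signs, so $\|p_k\|_{L^2}\le e^d\|p_k\|_{L^1}$ [14, Theorem 9.22]. Khintchine's inequality gives $\|Z_k\|_{L^{2d}}\le\sqrt{2dh}$. By Hölder's inequality,

$$E[p_kZ_k]\le\|p_k\|_{L^1}^{1-1/d}\,\|p_k\|_{L^2}^{1/d}\,\|Z_k\|_{L^{2d}}\le e\sqrt{2dh}\;E|p_k|.$$

Thus $\mathbf U_d\ge-h/2-e\sqrt{2dh}$, which proves (9). For fixed small $\varepsilon$ and $\delta$, the order $\log N$ of the degree in Theorem 2.1 is therefore exact.

## 4 Conclusion

The two-evaluation bound for non-increasing functions with convex marginal returns limits what a policy loses when a small fraction of its data is resampled. With independent, finitely supported blocks and a fixed feasible polytope, this reduces a program with any number of stages to a two-stage program with quasi-polynomially many first-stage variables, up to the errors in Theorem 2.1. For vehicle allocation with costless moves, the result is a randomized quasi-polynomial approximation scheme for a divisible fleet and the ratio $1-1/e-\varepsilon$ for an indivisible one.

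The linear program (8) is very large at the degrees the proof requires, and we make no claim about its practical performance. Example #3 limits this family of bounds but not other algorithms, so a polynomial-time scheme remains possible. We also do not know whether the sampling can be removed, or whether $1-1/e$ is optimal when loads are never announced in advance.
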